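# Multivariate Entropy Bandwidth for Local Linear Regression in Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Plug-in bandwidths for local linear regression rest on an expansion in which the dimension $d$ is fixed. We find the optimal bandwidth and the smallest mean integrated squared error of the truncated local linear estimator when $d\to\infty$ and $d\log d=o(\log n)$, among bandwidths up to $n^{-1/(2d)}$. The kernel is a log-concave product kernel, the regression function and the design are smooth, and the design satisfies an entropy condition that allows dependent and unbounded regressors. The optimal bandwidth is a minimum over Rényi entropies of the kernel and the design, with the classical formula as an endpoint. For independent, identically distributed coordinates on a cube and a fixed non-uniform kernel, the classical formula is asymptotically optimal if and only if $\limsup d^2/\log n$ does not exceed an explicit constant. A bandwidth computed without the responses is asymptotically optimal on both sides of this threshold. The proofs use two-sided error bounds valid for every sample size and bandwidth.

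*Abbreviated Title.* Multivariate Entropy Bandwidth

*Keywords:* ASYMPTOTIC OPTIMALITY, BANDWIDTH SELECTION, CURSE OF DIMENSIONALITY, LOG-CONCAVITY, PLUG-IN FORMULA, RÉNYI ENTROPY, RULE OF THUMB

## 1. INTRODUCTION

A plug-in bandwidth is built in two steps. One minimizes an asymptotic expression for the error, and then estimates the functionals in the minimizer. Much is known about the second step. See Ruppert, Sheather and Wand (1995) and Yang and Tschernig (1998) for regression, and Hall and Marron (1991) and Chacón and Duong (2013) for densities. These works hold the dimension fixed. We ask how many regressors the first step can tolerate, and what replaces it when there are more.

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. observations from

$$Y=f(X)+g(X)\epsilon, \tag{1.1}$$

where $X$ has density $p$ on $S\subset\mathbb R^d$, and $\epsilon$ is independent of $X$ with mean zero and variance one. For a univariate kernel $K$, put $k(u)=\prod_jK(u_j)$. The local linear estimator $\tilde f(x)$ is the intercept in the least squares regression of $Y_i$ on $X_i-x$ with weights $k\{(X_i-x)/h\}$.

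This estimator may be undefined, and its variance may be infinite (Seifert and Gasser, 1996). When the local design matrix is singular, we let $\tilde f(x)$ be the response at the nearest design point. We then truncate $\tilde f$ to $[-T,T]$, where $T\ge\sup|f|+1$, and call the result $\hat f$. The mean integrated squared error (MISE) is

$$M(h)=E\int\{\hat f(x)-f(x)\}^2p(x)dx.$$

For fixed $d$, the expansion of Ruppert and Wand (1994) approximates it by

$$Q(h)+\frac{\|K\|_2^{2d}B(g)}{nh^d},\qquad Q(h)=\tfrac14\sigma_K^4C(f)h^4. \tag{1.2}$$

Here $\sigma_K^2$ is the variance of $K$, $B(g)=\int_Sg^2$, and $C(f)=\int(\Delta f)^2p$ is the integrated squared Laplacian. The minimizer of (1.2) is

$$h_{opt}=\left\{\frac{d\|K\|_2^{2d}B(g)}{nC(f)\sigma_K^4}\right\}^{1/(d+4)}. \tag{1.3}$$

Yang and Tschernig (1998) made (1.3) usable through an inexpensive estimator of $C(f)$. They pointed out two remaining difficulties. Multivariate regression had no simple rule of thumb, so they borrowed one from density estimation, which has the wrong limiting ratio. Also, $B(g)$ can be infinite for unbounded regressors.

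We address both difficulties when $d\to\infty$ and $d\log d=o(\log n)$, under the smoothness and entropy conditions described in Section 2. We also show that (1.3) can fail once $d$ is of order $\sqrt{\log n}$, even if $B(g)$ and $C(f)$ are known. The variance term in (1.2) is then dominated by rare configurations, such as an observation unusually close to $x$. It charges these configurations far more than they cost, since a single heavily weighted observation produces an error only of the size of its own noise.

The closest earlier work is Biroli and Mézard (2024). They study kernel density estimation with $\log n$ proportional to $d$, use the random energy model to identify regimes in which the central limit theorem fails, and optimize the Kullback–Leibler loss. Related transitions occur for sums of random exponentials (Ben Arous, Bogachev and Molchanov, 2005) and in importance sampling (Chatterjee and Diaconis, 2018). The principle that entropy replaces a second moment is due to this literature. For local linear regression, Lafferty and Wasserman (2008) let $d$ grow and obtain nearly optimal rates when few regressors are relevant. To our knowledge, neither the exact optimal bandwidth in growing dimension nor the range of validity of (1.3) has been determined.

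Section 2 defines the new bandwidth and states its properties. Section 3 gives the finite sample bounds behind them, and Section 4 works out examples. The formal assumptions and the proofs are collected in the Appendix.

## 2. AN ENTROPY BANDWIDTH

In brief, Assumptions (A1) to (A5) require the following.

- The kernel is symmetric and log-concave, with support growing at most polynomially in $d$.
- The design has a smooth log-density on $[0,1]^d$ or $\mathbb R^d$.
- The function $f$, its derivatives up to order three, $T$ and $1/C(f)$ are bounded by a power of $d$. The noise has a fourth moment and a scale bounded above and below.
- The entropy $H(p)=-\int p\log p$ is $O(d)$. So is the variance of the log-density for each normalized power $p^{1-t}$, $0\le t<1$.
- The dimension satisfies $d\to\infty$ and $d\log d=o(\log n)$.

Put $M_*=\inf\{M(h):0<h\le n^{-1/(2d)}\}$. A sequence of bandwidths in this range is *asymptotically optimal* if $M(h)/M_*\to1$. Define

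$$h_*=\inf_{0\le t<1}h(t),\qquad h(t)=\left\{n^{-t}\Big(\int K^{1+t}\Big)^d\int_Sp^{1-t}\right\}^{1/(td+4)}. \tag{2.1}$$

The two integrals determine the Rényi entropies of the kernel and the design. On the cube, $h(1)$ differs from $h_{opt}$ by the factor $\{dB(g)/(C(f)\sigma_K^4)\}^{1/(d+4)}$, which tends to one.

**Theorem 2.1** *Under Assumptions (A1) to (A5),*

$$M_*\sim\tfrac14\sigma_K^4C(f)h_*^4.$$

*For every fixed $\lambda>1$, $M(h)/Q(h)\to1$ uniformly over $\lambda h_*\le h\le n^{-1/(2d)}$, whereas $\inf_{h\le h_*/\lambda}M(h)/M_*$ grows faster than every power of $d$. Hence every asymptotically optimal sequence satisfies $h/h_*\to1$.*

The theorem needs no weight function and allows $B(g)=\infty$. The next result says exactly when the classical choice $t=1$ is adequate.

**Theorem 2.2** *Assume (A1), (A3) and (A5). Let $K$ be fixed and not uniform. Let the coordinates of $X$ be independent, with a common fixed density $q$ that is positive and continuously differentiable on $[0,1]$. Put $\tilde K=K^2/\|K\|_2^2$ and*

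$$\Lambda(t)=\log\int K^{1+t}+\log\int_0^1q^{1-t},\qquad D=\int\tilde K\log(\tilde K/K)-\int_0^1\log q>0.$$

*Then $h_{opt}$ is asymptotically optimal if and only if*

$$\limsup d^2/\log n\le4/D. \tag{2.2}$$

*If $4\log n/d^2\to\theta\in[0,\infty)$, then*

$$\frac{M(h_{opt})}{M_*}\to\exp\left[4\left\{\Lambda(1)+\theta-\inf_{0<t\le1}\frac{\Lambda(t)+\theta}{t}\right\}\right]. \tag{2.3}$$

When the limit exceeds one, Theorem 2.1 shows that every selector whose ratio to $h_{opt}$ tends to one suffers the same loss. Better estimates of $C(f)$ cannot remove it.

Formula (2.1) involves neither $f$ nor $g$, which suggests a rule of thumb. Let $N_i$ count the design points, including $X_i$, in the cube of side $n^{-1/(2d)}$ centred at $X_i$. Put $\hat p_i=N_i/\sqrt n$ and

$$\hat h=\inf_{0\le t<1}\left\{e^{\sqrt d}\Big(\int K^{1+t}\Big)^d\frac1n\sum_{i=1}^n(n\hat p_i)^{-t}\right\}^{1/(td+4)}. \tag{2.4}$$

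The factor $e^{\sqrt d}$ guards against the steep rise of $M$ to the left of its minimum.

**Theorem 2.3** *Under Assumptions (A1) to (A5), $\hat h/h_*\to1$ and $M(\hat h)/M_*\to1$ in probability.*

Here $M(\hat h)$ is the MISE curve evaluated at $\hat h$. It is the exact conditional risk if $\hat h$ and $\hat f$ are computed from separate halves of the sample. Such splitting costs nothing asymptotically, because halving $n$ changes $h_*$ by a factor of at most $2^{1/d}$.

Far beyond the threshold, only Shannon entropies remain.

**Corollary 2.1** *Assume (A1) to (A5) and $d^2/\log n\to\infty$. Then*

$$h_*\sim e^{H(p)/d-H(K)}n^{-1/d},\qquad M_*\sim\tfrac14C(f)N(p)^2e^{4\Delta_K}n^{-4/d},$$

*where $N(p)=e^{2H(p)/d}/(2\pi e)$ and $\Delta_K=\frac12\log(2\pi e\sigma_K^2)-H(K)\ge0$. If moreover $S=[0,1]^d$ and $\liminf\{H(K)+\log\|K\|_2^2\}>0$, then*

$$M(h_{opt})/M_*\sim\exp\big[4\{H(K)+\log\|K\|_2^2-H(p)/d\}\big].$$

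## 3. LOCAL LINEAR ESTIMATION IN FINITE SAMPLES

Let $U$ have density $k$ and be independent of $X$. The quantity that replaces the variance term of (1.2) is

$$V(h)=E\min\left\{1,\frac{k(U)}{nh^dp(X)}\right\}. \tag{3.1}$$

Without the truncation at one, this is exactly the classical term for $g=1$.

**Theorem 3.1** *Under Assumptions (A1) to (A3), there is an $A$, depending only on the constant $a$ in those assumptions, such that for all $d\ge2$, $n\ge2$ and $h>0$,*

$$\max\{Q(h),d^{-A}V(h)\}-d^Ah^5\le M(h)\le\left[Q(h)^{1/2}+d^A\{V(h)+h^5\}^{1/2}\right]^2. \tag{3.2}$$

No lower bound on $nh^d$ is imposed, so the theorem covers windows that are empty or dominated by a few observations. The constants are polynomial in $d$. This is what allows (3.2) to locate the optimal bandwidth, since exponential constants would leave it undetermined by a fixed factor.

An expression of the form (3.1) also occurs in channel coding (Polyanskiy, Poor and Verdú, 2010). Following Gallager (1965), we bound it using $\min(1,y)\le y^t$. Put

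$$\bar V(h)=\inf_{0\le t<1}(nh^d)^{-t}\Big(\int K^{1+t}\Big)^d\int_Sp^{1-t}.$$

**Theorem 3.2** *Under Assumptions (A1) and (A4), with $\delta_d=\{8(a+1)/d\}^{1/2}$, for all $n$ and $h$,*

$$\tfrac12\bar V(e^{\delta_d}h)\le V(h)\le\bar V(h).$$

The bandwidth $h_*$ is the solution of $\bar V(h)=h^4$. Near it, a fixed relative change in $h$ changes $\bar V$ by more than any power of $d$. This is why $C(f)$ and $g$ disappear from (2.1).

## 4. EXAMPLES

The design assumptions (A2) and (A4) hold in each of the following cases.

1. The coordinates are independent as in Theorem 2.2. Then $\log p$ is a sum of bounded terms, which are independent under every normalized power of $p$.
2. The density is log-concave, satisfies (A2), and has $H(p)=O(d)$. This follows from (F2) in the Appendix. It includes normal designs whose covariance eigenvalues are bounded above and away from zero.
3. The coordinates are $d$ consecutive values of a stationary Markov chain on $[0,1]$ with a fixed, positive, continuously differentiable transition density. The normalized powers of $p$ are then laws of Markov chains with transition densities uniformly bounded below, so their correlations decay geometrically.

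For the Epanechnikov kernel, $\int\tilde K\log(\tilde K/K)=\log5-47/30$. With a uniform design, the threshold (2.2) is about $d=9.67\sqrt{\log n}$. If $q$ is the normal density with mean $1/2$ and standard deviation $1/6$, conditioned on $[0,1]$, the threshold falls to about $2.45\sqrt{\log n}$. The loss (2.3) for this design is about $6.0$ at $\theta=0$.

The table gives the limiting factors in Corollary 2.1. The normal kernel is cut off at $\pm d$, so that (A1) holds.

| Kernel | $e^{4\Delta_K}$ | $M(h_{opt})/M_*$, uniform design |
|---|---|---|
| Epanechnikov | 1.20 | 1.26 |
| Biweight | 1.09 | 1.43 |
| Normal | 1 | $e^2/4\approx1.85$ |

In fixed dimension the Epanechnikov kernel is the best of these three and the normal kernel the worst. In the regime of Corollary 2.1 the order is reversed.

For a normal design with covariance $\Sigma$ and the normal kernel, put $s=(\det\Sigma)^{1/(2d)}$. Then (2.1) gives a normal reference rule for regression,

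$$h_*\sim\inf_{0\le t<1}\left\{s^{td}(1-t^2)^{-d/2}n^{-t}\right\}^{1/(td+4)}.$$

If $d^2/\log n\to\infty$, this reduces to $sn^{-1/d}$. For independent normal regressors, the density estimation rule of Silverman (1986), evaluated at the true variances, then has ratio to $h_*$ tending to one.

## 5. CONCLUSION

Under our assumptions, the optimal bandwidth in growing dimension is determined to first order by the kernel and the design. The integrated squared Laplacian governs the size of the error but does not need to be estimated. For product designs on a cube and a fixed non-uniform kernel, the classical formula remains optimal up to an explicit multiple of $\sqrt{\log n}$ regressors and no further.

The optimality results are asymptotic. We have not optimized the exponent in (3.2) or studied (2.4) by simulation. Dimensions of order $\log n/\log\log n$ and higher are not covered, because the polynomial factors in (3.2) are then no longer negligible.

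## APPENDIX

Fix $a\ge1$ and let $d\ge2$. All functions and distributions may depend on $d$.

**(A1)** $K$ is a symmetric log-concave density that vanishes outside $[-d^a,d^a]$, and $1/a\le\sigma_K^2\le a$.

**(A2)** The density $p$ is positive on $S$. Either (i) $S=[0,1]^d$ and $|\nabla\log p|\le d^a$, or (ii) $S=\mathbb R^d$ and $\|\nabla^2\log p\|\le d^a$.

**(A3)** The partial derivatives of $f$ up to order three are continuous and bounded by $d^a$ on $S$. Also $\sup|f|+1\le T\le d^a$, $C(f)\ge d^{-a}$, $1/a\le g\le a$ and $E\epsilon^4\le a$.

**(A4)** $|H(p)|\le ad$. For $0\le t<1$, the density $p_t=p^{1-t}/\int p^{1-t}$ exists, and the variance of $\log p_t$ under $p_t$ is at most $ad$.

**(A5)** $d\to\infty$ and $d\log d=o(\log n)$.

The letters $c$ and $A$ denote positive constants depending only on $a$. Those without subscripts may change between occurrences. We write $x\lesssim y$ for $x\le d^Ay$, and $|\cdot|$ also denotes volume. We use three known facts.

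**(F1)** Marginals and linear images of log-concave laws are log-concave (Prékopa, 1973). If a log-concave density $\pi$ on the line has distribution function $\Pi$ and variance $s^2$, then $\min(\Pi,1-\Pi)\le\sqrt3\,s\pi$, and its value at the median is at most $1/(\sqrt2s)$ (Bobkov, 1999, Section 4).

**(F2)** If $\pi$ is a log-concave density on $\mathbb R^d$, the variance of $\log\pi$ under $\pi$ is at most $d$ (Fradelizi, Madiman and Wang, 2016).

**(F3)** Let $G$ be a sum of independent nonnegative definite matrices of size $d+1$, each of norm at most $R$, with $EG\succeq\mu I$. Then $P\{\lambda_{\min}(G)\le\mu/2\}\le(d+1)e^{-\mu/(8R)}$ (Tropp, 2012).

Let $W$ be the support of $k$ and $z=(1,u^T)^T$, so that $|z|\lesssim1$ on $W$. Let $e_0=(1,0,\dots,0)^T$. Define

$$v(m)=\int k\min(1,k/m),\qquad\text{so that}\qquad V(h)=\int v\{nh^dp(x)\}p(x)dx.$$

The function $v$ is nonincreasing, and $v(\lambda m)\ge v(m)/\lambda$ for $\lambda\ge1$. Choose $\kappa$ with $\int\min(k,\kappa)=1/2$. Then $P\{k(U)>\kappa\}\ge1/2$. Together with (F2) and Chebyshev's inequality, this gives

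$$v(m)\ge\tfrac12\min(1,\kappa/m),\qquad\log\kappa\le-dH(K)+\sqrt{2d}. \tag{5.1}$$

**Lemma 5.1** *Assume (A1).*

*(a) For all $y>0$, $\min\{\int(k-y)_+,\int\min(k,y)\}\lesssim y\,|\{k\ge y\}|$.*

*(b) If $0\le w\le k$ and $\int w\ge1/32$, then $\int wzz^T\succeq cI$.*

*(c) On $0<y\le\kappa$, the volume $|\{k\ge y\}|$ is continuous and $\int_{k\ge y}zz^T\succeq c|\{k\ge y\}|I$.*

**Proof.** (a) Let $\mathcal X$ be a standard exponential variable independent of $U$. The pair $(U,\mathcal X-\log k(U))$ has the log-concave density $e^{-s}1\{k(u)\ge e^{-s}\}$. Its second component therefore has the log-concave density $\pi(s)=e^{-s}|\{k\ge e^{-s}\}|$. By (F2), its variance is at most $d+1$. Its two tail probabilities at $s=-\log y$ are the two integrals in (a). Apply (F1).

(b) Let $\gamma=(\gamma_0,\gamma')$ be a unit vector and $0<\delta\le1/4$. If $|\gamma'|\ge1/2$, the density of $\gamma'^TU$ is at most $\sqrt{2a}$ by (F1). Otherwise $|\gamma_0|\ge\sqrt3/2$, and a symmetric unimodal density is at most one on $[-\gamma_0-\delta,-\gamma_0+\delta]$. In both cases, and trivially if $\gamma'=0$,

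$$P(|\gamma_0+\gamma'^TU|\le\delta)\le2\sqrt{2a}\,\delta.$$

Hence $\int w(\gamma^Tz)^2\ge\delta^2(1/32-2\sqrt{2a}\,\delta)$. Choose $\delta$ small.

(c) Continuity follows from the log-concavity of $\pi$, since $\kappa<\sup k$. The set $\mathcal L=\{k\ge y\}$ is invariant under permutations and sign changes. Its uniform distribution thus has mean zero and covariance $s^2I$ for some $s$. It has $k$-mass at least $1/2$, so $|\mathcal L|\ge K(0)^{-d}/2\ge a^{-d/2}/2$. Since the normal law maximizes entropy, $2\pi es^2\ge|\mathcal L|^{2/d}\ge c$. Q.E.D.

In the next two lemmas we assume (A1) to (A3) and $h\le d^{-A_0}$, with $A_0$ sufficiently large. Increasing $A_0$ does not increase the constants in their conclusions.

For $x\in S$, put

$$m=nh^dp(x),\qquad\nu(u)=p(x+hu)/p(x),\qquad b(x)=\tfrac12\sigma_K^2h^2\Delta f(x).$$

The variables $u_i=(X_i-x)/h$ have density $m\nu/n$. Call $x$ *regular* if $1/2\le\nu(u)\le2$ whenever $u\in W$ and $x+hu\in S$, and if, in case (i), at most four coordinates of $x$ are within $d^ah$ of $\{0,1\}$. Call a regular point *interior* if it has no such coordinate. In case (ii), every regular point is interior.

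Let $\beta$ minimize $\int\{f(x+hu)-\beta^Tz\}^2k\nu$, and put $f_h(x)=e_0^T\beta$.

**Lemma 5.2** *One has $P(X\text{ is not regular})\lesssim h^5$. At regular points, $|f(x+hu)-\beta^Tz|\lesssim h^2$ whenever $u\in W$ and $x+hu\in S$. Moreover,*

$$\int_{\rm regular}|f_h-f-b|\,p\lesssim h^3,\qquad\int_{\rm regular}(f_h-f-b)^2p\lesssim h^5. \tag{5.2}$$

**Proof.** Put $\eta(x)=h\{1+|\nabla\log p(x)|\}$. On the part of the window inside $S$, $|\log\nu|\lesssim\eta(x)$.

In case (i), $\eta\lesssim h$. The conditional density of one coordinate given the others has a $d^a$-Lipschitz logarithm on $[0,1]$, and is therefore $\lesssim1$. Successive conditioning gives

$$P(j\text{ specified coordinates are within }\delta\text{ of }\{0,1\})\le(d^A\delta)^j. \tag{5.3}$$

The same argument applies to each $p_t$.

In case (ii), for every vector $y$,

$$1=\int p(x+y)dx\ge E\exp\{y^T\nabla\log p(X)-d^a|y|^2/2\}.$$

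Thus the score is sub-Gaussian, and $E\eta(X)^j\lesssim h^j$ for $j\le10$.

In both cases, nonregular points have probability $\lesssim h^5$, and noninterior points have probability $\lesssim h$.

At a regular point, $\nu\ge1/2$ on a subset of $W$ obtained by fixing at most four signs. By Lemma 5.1(b),

$$\Gamma:=\int kzz^T\nu\succeq\int\min(k,\kappa)zz^T\nu\succeq cI. \tag{5.4}$$

Let $r(u)$ be the remainder after the linear Taylor expansion of $f(x+hu)$, so that $|r|\lesssim h^2$. The vector $\beta$ differs from the Taylor coefficients by $\Gamma^{-1}\int kzr\nu$. This proves the second assertion, and $u=0$ gives $|f_h-f|\lesssim h^2$.

At an interior point, $|\nu-1|\lesssim\eta$ and $\|\Gamma-\operatorname{diag}(1,\sigma_K^2I)\|\lesssim\eta$. Also $|\int kr-b|\lesssim h^3$. Hence $|f_h-f-b|\lesssim h^2\eta$ there. Integrating separately over interior and other regular points gives (5.2). Q.E.D.

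Write $\tilde f(x)=\sum_i\ell_iY_i$ and $\bar f(x)=\sum_i\ell_if(X_i)$. The weights depend only on the design and $x$, and $\sum_i\ell_i=1$.

**Lemma 5.3** *At every regular point,*

$$E\min\{1,(\tilde f-f_h)^2\}+E\min\{1,h^{-4}(\bar f-f_h)^2\}\lesssim v(m), \tag{5.5}$$

$$E(\hat f-f_h)^2\le(c\|K\|_2^{2d}+d^A\kappa)/m. \tag{5.6}$$

*At every interior point,*

$$E\min(1,|\ell|^2)\gtrsim v(m). \tag{5.7}$$

**Proof.** Put $k_i=k(u_i)$ and $G=\sum_ik_iz_iz_i^T$, and let $G_i$ be this sum without its $i$th term. Apply (F3) and (5.4) to $\sum_i\min(k_i,\kappa)z_iz_i^T$, whose terms have norm $\lesssim\kappa$. We obtain $c_0$ and $A_1$ such that, whenever $m\ge d^{A_1}\kappa$, the event

$$\mathcal E=\{G_i\succeq c_0mI\text{ for all }i\}$$

satisfies $P(\mathcal E^c)\le1/4$ and $P(\mathcal E^c)\lesssim\kappa/m$. Deleting one term is harmless here, because its truncated norm is a small fraction of $m$.

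If $m<d^{A_1}\kappa$, then (5.5) and (5.6) follow from (5.1) and boundedness. Assume for now that $m\ge d^{A_1}\kappa$.

*Proof of (5.5).* The vectors $\xi_i=k_iz_i(Y_i-\beta^Tz_i)/m$ are independent and centred. On $\mathcal E$,

$$|\tilde f-f_h|=\Big|m\,e_0^TG^{-1}\sum_i\xi_i\Big|\le c_0^{-1}\Big|\sum_i\xi_i\Big|.$$

Split each term according to whether $k_i\le m$ or $k_i>m$, and centre the two resulting sums to obtain $s_1$ and $s_2$. Then

$$E\min(1,|s_1+s_2|^2)\le2E|s_1|^2+2E|s_2|\lesssim\int_{k\le m}k^2/m+\int_{k>m}k=v(m).$$

By (5.1), $P(\mathcal E^c)\lesssim v(m)$ as well. For the second term of (5.5), repeat the argument with $Y_i-\beta^Tz_i$ replaced by $h^{-2}\{f(X_i)-\beta^Tz_i\}$.

*Proof of (5.6).* Since $|f_h|\le T$, truncation does not increase the distance to $f_h$. The event $\mathcal E^c$ contributes $\lesssim\kappa/m$.

The vectors $k_iz_i\{f(X_i)-\beta^Tz_i\}$ are centred, so $E\{(\bar f-f_h)^2;\mathcal E\}\lesssim h^4\|K\|_2^{2d}/m$. For large $A_0$ this contribution is at most $\|K\|_2^{2d}/m$.

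When $G_i$ is invertible, the Sherman–Morrison formula gives

$$\ell_i=\frac{k_i\gamma_i^Tz_i}{1+k_iz_i^TG_i^{-1}z_i},\qquad\gamma_i=G_i^{-1}e_0. \tag{5.8}$$

The matrix $G_i$ is independent of $u_i$. The variance of the density proportional to $K^2$ is at most $\sigma_K^2$, because $K$ decreases in $|u|$. Hence $\int k^2zz^T\preceq a\|K\|_2^{2d}I$. Bounding $1_{\mathcal E}$ by $1\{G_i\succeq c_0mI\}$, we get

$$E(|\ell|^2;\mathcal E)\le2m\,a\|K\|_2^{2d}/(c_0m)^2.$$

The conditional variance of $\tilde f$ is at most $a^2|\ell|^2$, and (5.6) follows.

*Proof of (5.7) for $m\ge d^{A_1}\kappa$.* The event

$$\mathcal E_i=\Big\{G_i\succeq c_0mI,\ \sum_{j\ne i}k_j\le8m\Big\}$$

is independent of $u_i$ and has probability at least $1/2$. On it, $\gamma_i^Te_0\ge(e_0^TG_ie_0)^{-1}\ge1/(8m)$. Thus, for each $u$, at least one of $u$ and $-u$ satisfies $\gamma_i^Tz\ge1/(8m)$.

Let $\mathcal E_i'=\mathcal E_i\cap\{\gamma_i^Tz_i\ge1/(8m)\}$. By (5.8), $\ell_i\gtrsim\min(1,k_i/m)$ on this event. The sum

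$$\zeta=\sum_i1_{\mathcal E_i'}\min(1,k_i/m)^2$$

never exceeds $9$, so $\min(1,|\ell|^2)\gtrsim\zeta$. Symmetry and $\nu\ge1/2$ give $E\zeta\ge(m/8)\int\min(1,k/m)^2$. Finally,

$$v(m)=m\int\min(1,k/m)^2+\int(k-m)_+.$$

Since $m\ge\kappa$, the last integral is the smaller of the two in Lemma 5.1(a). It is therefore $\lesssim m|\{k\ge m\}|$, which is at most the first term. Hence $E\zeta\gtrsim v(m)$.

*Proof of (5.7) for $m<d^{A_1}\kappa$.* As $v\le1$, it is enough to show that $|\ell|\gtrsim1$ with probability at least $1/4$. Let $N=d^{A_2}$, with $A_2\ge A_1$ large.

If $m|W|\le N$, then with probability at least $3/4$ at most $8N$ weights are nonzero. Since they sum to one, $|\ell|^2\ge1/(8N)$.

Otherwise, note that $m|\{k\ge\kappa\}|\le m/\kappa<N$. By continuity there is a $y\le\kappa$ such that $\mathcal L=\{k\ge y\}$ has $m|\mathcal L|=N$. Each of the following events has probability at least $3/4$:

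$$\#\{i:u_i\in\mathcal L\}\le8N,\qquad\sum_{u_i\notin\mathcal L}k_i\le8m\int\min(k,y),\qquad\sum_{u_i\in\mathcal L}z_iz_i^T\succeq I.$$

The first two follow from Markov's inequality. The third follows from Lemma 5.1(c) and (F3). By Lemma 5.1(a), the right side of the second is $\lesssim Ny$.

When all three occur, $G$ is invertible and $\ell_i=k_i\gamma^Tz_i$ with $\gamma=G^{-1}e_0$. The third event gives $|\ell|\ge y|\gamma|$. Therefore

$$1=\sum_{u_i\in\mathcal L}\ell_i+\sum_{u_i\notin\mathcal L}\ell_i\lesssim\sqrt N|\ell|+Ny|\gamma|\lesssim|\ell|.$$

Q.E.D.

**Proof of Theorem 3.1.** For $h>d^{-A_0}$, both inequalities hold with large $A$, because $M\le4T^2$, $V\le1$ and $Q\lesssim h^4$. Let $h\le d^{-A_0}$.

At regular points, $(\hat f-f_h)^2\le4T^2\min\{1,(\tilde f-f_h)^2\}$. Lemma 5.2 and (5.5) give

$$E\int(\hat f-f-b)^2p\lesssim V(h)+h^5. \tag{5.9}$$

Since $\int b^2p=Q(h)$, the upper bound follows from the triangle inequality.

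For the lower bounds, condition on the design and fix $x$. Write $\tilde f-f=\mu+\chi$, where $\mu=\bar f-f$ and $\chi=\sum_i\ell_ig(X_i)\epsilon_i$. Because $T\ge|f|+1$, the conditional risk is at least

$$\varrho=E_\epsilon\min\{1,(\mu+\chi)^2\}.$$

If $\chi'$ is a conditionally independent copy of $\chi$, then $4\varrho\ge E_\epsilon\min\{1,(\chi-\chi')^2\}$. The difference $\chi-\chi'$ has variance at least $2|\ell|^2/a^2$ and bounded kurtosis. The Paley–Zygmund inequality yields

$$\varrho\ge c_1\min(1,|\ell|^2). \tag{5.10}$$

By (5.7), $M\gtrsim\int_{\rm interior}v(m)p$. In case (ii), this integral is at least $V-d^Ah^5$. In case (i), contract $S$ about its centre onto the interior points. The Jacobian is at least $1/2$ and $p$ changes by a factor of at most two, so the integral is at least $V/8$. Thus

$$M\ge d^{-A}V-d^Ah^5. \tag{5.11}$$

If $V>h^2$, this also gives $M\ge Q$ for large $A_0$. It remains to prove $M\ge Q-d^Ah^5$ when $V\le h^2$.

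We first show that $\varrho\ge\mu^2-c\mu^4$.

- If $\mu^2>c_1$, the right side is negative for large $c$.
- If $\mu^2\le c_1\min(1,|\ell|^2)$, use (5.10).
- Otherwise $|\ell|^2<\mu^2/c_1$, so $E_\epsilon(\mu+\chi)^4\le c\mu^4$. Use $\min(1,y^2)\ge y^2-y^4$.

Now draw $x$ independently from $p$. Let $\mathcal A$ be the event that $x$ is regular and $|\bar f-f_h|\le h^2$. On $\mathcal A$, $|\mu|\lesssim h^2$. Lemma 5.2 and (5.5) give

$$P(\mathcal A^c)\lesssim V+h^5\lesssim h^2,\qquad E(|\mu-b|;\mathcal A)\lesssim h^2V^{1/2}+h^3\lesssim h^3.$$

Using $\mu^2\ge b^2-2|b||\mu-b|$ and $|b|\lesssim h^2$, we conclude that

$$M\ge E(\mu^2-c\mu^4;\mathcal A)\ge Q-d^Ah^5.$$

Q.E.D.

**Proof of Theorem 3.2.** Only the lower bound needs proof. Put

$$L=\log k(U)-\log p(X),\qquad Z(t)=Ee^{tL}=\Big(\int K^{1+t}\Big)^d\int p^{1-t}.$$

Let $P_t$ be the law tilted by $e^{tL}/Z(t)$. Under it, $U$ and $X$ are independent, with densities proportional to $k^{1+t}$ and $p^{1-t}$. By (F2) and (A4),

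$$\operatorname{var}_tL\le(a+1)d/(1-t)^2. \tag{5.12}$$

Let $y=\log(nh^d)$ and $y'=y+\delta_dd$. If $EL\ge y+\delta_dd/2$, Chebyshev's inequality gives $V\ge P(L\ge y)\ge1/2$. This suffices because $\bar V\le1$.

Otherwise, by continuity, there is a $t\in(0,1)$ with

$$E_tL+\frac{\delta_dd}{2(1-t)}=y',$$

since the left side tends to infinity as $t\to1$. By (5.12), with $P_t$-probability at least $1/2$,

$$y'-\delta_dd/(1-t)\le L\le y'.$$

On this event, both $e^{-tL}$ and $e^{(1-t)L-y}$ are at least $e^{-ty'}$. Therefore

$$V(h)=Z(t)E_t\min\{e^{-tL},e^{(1-t)L-y}\}\ge\tfrac12Z(t)e^{-ty'}\ge\tfrac12\bar V(e^{\delta_d}h).$$

Q.E.D.

Put $\alpha=(\log n)/d$ and $\omega=\min(\alpha,d)$. Under (A5), $\omega/\log d\to\infty$.

**Lemma 5.4** *Assume (A1), (A4) and (A5). Then $\log h_*\sim-\alpha$. For large $n$ and all $0<\delta\le1$,*

$$\bar V(e^\delta h_*)\le h_*^4e^{-c\delta^2d},\qquad\bar V(e^{-\delta}h_*)\ge h_*^4e^{c\delta\omega}. \tag{5.13}$$

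*If $\alpha=o(d)$, then $\log h_*=-\alpha+H(p)/d-H(K)+o(1)$.*

**Proof.** Put $s_0=EL/d-\alpha$. By (A1), (F1) and (A4), $EL/d=H(p)/d-H(K)$ is bounded. The function

$$\varphi(s)=-\log\bar V(e^s)=\sup_{0\le t<1}\big[td(s-s_0)-\{\log Z(t)-tEL\}\big]$$

is finite, convex and nondecreasing. It vanishes for $s\le s_0$ by Jensen's inequality.

By (5.12), $\log Z(t)-tEL\le2(a+1)dt^2$ for $t\le1/2$. Taking $t=\delta/\{4(a+1)\}$ and $t=1/2$ gives

$$\varphi(s_0+\delta)\ge c\delta^2d,\qquad\varphi(s)\ge d(s-s_0-a-1)/2. \tag{5.14}$$

By definition, $\bar V(h)<h^4$ exactly when $h>h_*$. Thus $s_*=\log h_*$ solves $\varphi(s_*)=-4s_*$. Since $s_0<0$ for large $n$, we have $s_*>s_0$. The second part of (5.14) gives $s_*-s_0\le c_2(1+\alpha/d)$, with $c_2\ge1$. In particular, $s_*\sim-\alpha$.

Convexity gives $\varphi(s_*+\delta)-\varphi(s_*)\ge\varphi(s_0+\delta)$. This proves the first part of (5.13).

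The function $\varphi$ vanishes at $s_*-c_2(1+\alpha/d)$. Convexity therefore also gives

$$\varphi(s_*)-\varphi(s_*-\delta)\ge\frac{\delta\varphi(s_*)}{c_2(1+\alpha/d)}\ge c\delta\omega,$$

which is the second part.

If $\alpha=o(d)$, then $\varphi(s_*)=o(d)$, and (5.14) forces $s_*-s_0\to0$. Q.E.D.

**Proof of Theorem 2.1.** On the range considered, $h\le e^{-\alpha/2}$, which is smaller than every power of $1/d$. Also $h^4\lesssim Q(h)\lesssim h^4$. Theorem 3.1 gives $M(h)\ge\{1-o(1)\}Q(h)$ uniformly. By Lemma 5.4, every fixed multiple of $h_*$ eventually lies in the range.

Fix $0<\delta\le1$. For $h\ge e^\delta h_*$, monotonicity and (5.13) give $V(h)\le h^4e^{-c\delta^2d}$. Hence $M(h)\sim Q(h)$ uniformly.

For $h\le e^{-\delta}h_*$ and large $n$, Theorem 3.2 gives

$$V(h)\ge\tfrac12\bar V(e^{-\delta/2}h_*)\ge\tfrac12h_*^4e^{c\delta\omega/2}. \tag{5.15}$$

By (3.2), $M(h)/Q(h_*)$ then exceeds every power of $d$, uniformly in such $h$. Consequently

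$$e^{-4\delta}-o(1)\le M_*/Q(h_*)\le e^{4\delta}+o(1).$$

As $\delta$ is arbitrary, all assertions follow. Q.E.D.

**Proof of Theorem 2.2.** Assumptions (A2) and (A4) hold, after enlarging $a$, by the first example of Section 4. Use (5.6) in place of (5.5) in the proof of (5.9). Since $\int_Sp/m=1/(nh^d)$,

$$E\int(\hat f-f-b)^2p\le\frac{c\|K\|_2^{2d}+d^A\kappa}{nh^d}+d^Ah^5.$$

Because $K$ is not uniform, Jensen's inequality gives $H(K)+\log\|K\|_2^2>0$. By (5.1), $\kappa/\|K\|_2^{2d}$ is exponentially small in $d$. At $h=h_{opt}$,

$$\frac{\|K\|_2^{2d}}{nh^d}=\frac{4Q(h)}{dB(g)}=o\{Q(h)\}.$$

Thus $M(h_{opt})\sim Q(h_{opt})$, and Theorem 2.1 yields

$$M(h_{opt})/M_*\sim\{h(1)/h_*\}^4. \tag{5.16}$$

With $\theta_n=4\log n/d^2$,

$$\alpha+\log h(t)=\frac{\Lambda(t)+\theta_n}{t+4/d}. \tag{5.17}$$

If $\theta_n\to\infty$, the right side is eventually decreasing on $[0,1]$. Then $h_*=h(1)$ and the ratio (5.16) tends to one.

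Suppose $\theta_n\to\theta<\infty$. Put $R(\theta)=\inf_{0<t\le1}\{\Lambda(t)+\theta\}/t$, a finite, concave, nondecreasing function on $[0,\infty)$. Holding $t$ fixed in (5.17) shows that $\limsup(\alpha+\log h_*)\le R(\theta)$.

Conversely, let $r<R(\theta)$. Eventually $r\le R\{\theta_n(1-r/\alpha)\}$, by continuity if $\theta>0$ and by monotonicity if $\theta=0$. Since $\theta_n/\alpha=4/d$, this says that (5.17) is at least $r$ for all $t$. Hence $\alpha+\log h_*\to R(\theta)$, which proves (2.3).

The derivative of $\{\Lambda(t)+\theta\}/t$ has the sign of the increasing function $t\Lambda'(t)-\Lambda(t)-\theta$. The infimum is therefore attained at $t=1$ exactly when $\theta\ge\Lambda'(1)-\Lambda(1)=D$. Passing to subsequences gives (2.2). Q.E.D.

**Proof of Theorem 2.3.** Put

$$\hat V(h)=\inf_{0\le t<1}\Big(\int K^{1+t}\Big)^d\frac1n\sum_i(nh^d\hat p_i)^{-t}.$$

This function is continuous and nonincreasing, and $\hat V(\hat h)=e^{-\sqrt d}\hat h^4$. Let $\rho=n^{-1/(2d)}$, and let $\bar p(x)$ be the average of $p$ over the cube of side $\rho$ centred at $x$.

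We first bound $\hat h$ from above. A binomial variable $\mathcal N$ with parameters $n-1$ and $\pi$ satisfies $E(1+\mathcal N)^{-1}\le1/(n\pi)$. Jensen's inequality then gives $E(\hat p_i^{-t}\mid X_i)\le\bar p(X_i)^{-t}$.

In case (ii), the Hessian bound and the symmetry of the cube give $\bar p\ge p/2$ everywhere for large $n$. In case (i), $\bar p\ge2^{-1-J}p$, where $J$ counts the coordinates within $\rho$ of $\{0,1\}$. Summing (5.3) over subsets of coordinates gives $\int2^Jp_t\le(1+d^A\rho)^d\le2$.

In either case, $E\hat p_i^{-t}\le4\int p^{1-t}$, and so $E\hat V(h)\le4\bar V(h)$. Markov's inequality and (5.13) show that, for each fixed $\delta>0$,

$$P(\hat h\le e^\delta h_*)\to1. \tag{5.18}$$

For the other direction, fix any $j>0$ and choose a nonrandom $h'$ with $V(h')=d^{-j}h_*^4$. This value is $e^{-4\alpha\{1+o(1)\}}$. Let

$$\mathcal G=\{x:p(x)\ge n^{-1/4},\ \bar p(x)\le2p(x)\}.$$

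By (A4) and Taylor's formula, $\int p^{1/2}\le e^{cd}$. With the score bound in the proof of Lemma 5.2, this gives

$$P(X\notin\mathcal G)\le n^{-1/8}e^{cd}+d^A\rho^{10}=o\{V(h')\}.$$

The binomial Chernoff bound shows that, outside an event of probability at most $n\exp(-cn^{1/4})$, we have $\hat p_i\le4p(X_i)$ for all $X_i\in\mathcal G$. In that case,

$$\hat V(h')\ge\frac1n\sum_iv(nh'^d\hat p_i)\ge\frac1{4n}\sum_i1_{\mathcal G}(X_i)\,v\{nh'^dp(X_i)\}.$$

The summands on the right are i.i.d., lie in $[0,1]$, and have mean $\{1-o(1)\}V(h')$. Also $nV(h')\to\infty$. By Chebyshev's inequality and (5.18), with probability tending to one,

$$\hat V(h')\ge V(h')/8>e^{-\sqrt d}\hat h^4=\hat V(\hat h).$$

On this event $\hat h>h'$, and so $V(\hat h)\le d^{-j}h_*^4$. By (5.15), this forces $\hat h>e^{-\delta}h_*$. Thus $\hat h/h_*\to1$ in probability. Taking $j$ large in the upper bound of (3.2) gives $M(\hat h)/M_*\to1$ in probability. Q.E.D.

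**Proof of Corollary 2.1.** The first two formulas follow from Lemma 5.4 and Theorem 2.1. On the cube, $h_{opt}\sim\|K\|_2^2n^{-1/d}$ when $d^2/\log n\to\infty$. Since $H(p)\le0$ there, the hypothesis on $K$ keeps $h_{opt}/h_*$ above some $\lambda>1$. Theorem 2.1 gives the last formula. Q.E.D.
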